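# Sharp Tradeoffs Between Buffer Size and Worst-Case F-Measure for Autonomous Classifiers

Claude

*Autonomous unpublished manuscript*

## Abstract

Under the F-measure, the best decision about a document depends on documents that have not yet arrived. In 1995 Lewis asked how close to optimal a classifier can come if it may hold a limited number of documents undecided in a buffer. We answer this question for worst-case streams in his model, where judgments are independent and each document arrives with its probability of class membership. A deterministic system that knows the stream length $n$, and has a buffer of size $B$ with $n^{1/5}\ll B\ll n$, can guarantee a fraction $(1+o(1))(27B/n)^{1/4}$ of the optimal expected $F_\beta$, and no more. We also find the leading term of the loss when the buffer holds a fraction of the stream close to 1. If the length is unknown, the best exponent valid for all $B$ and $n$ changes from $1/4$ to $(\sqrt{13}-3)/2$. For randomized systems that know $n$ and are judged on average, the best fraction is $\Theta(1/\log(2n/B))$.

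## 1 Introduction

A classifier that works without supervision must often commit itself before it has seen the data on which it will be judged:

- A news filter is scored on a month of deliveries, but can keep only a few stories pending.
- A mail screener has a quarantine of fixed size. A message that leaves it has been delivered or deleted for good.
- An alerting service is audited on a date it does not know in advance.

Early commitment costs nothing if effectiveness is a sum of losses on individual documents. Lewis [1] showed that Van Rijsbergen's F-measure [2] is different. The best classification consists of the most probable documents, but where it ends depends on the whole set. He proposed letting a system postpone its decisions on a limited fraction of the documents, and asked how the size of this buffer relates to the effectiveness that can be reached.

Later work has concentrated on immediate decisions about documents drawn independently from one distribution. Busa-Fekete and colleagues [3] gave a consistent online method for the F-measure. Kotłowski and colleagues obtained regret $O(\log n/n)$ for smooth concave measures [4], and roughly $n^{-1/2}$ for measures such as F [5]. For arbitrary sequences, it is shown in [4] that vanishing regret is impossible in general. We know of no earlier result saying how much of the optimal F-measure a given buffer secures on arbitrary sequences. Yet data that change over time were the reason for Lewis's question.

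Figure 1 summarizes our answer. Each line consists of an explicit system and a matching impossibility result.

| System | Range | Best guaranteed fraction of optimal expected $F_\beta$ |
|---|---|---|
| Deterministic, $n$ known | $n^{1/5}\ll B\ll n$ | $(1+o(1))(27B/n)^{1/4}$ |
| Deterministic, $n$ known | $B=(1-\eta)n$, $n^{-1/4}\le\eta\ll1$ | $1-(2/\sqrt{27}+o(1))\,\beta\eta^{3/2}$ |
| Deterministic, $n$ unknown | one power law for all $1\le B\le n$ | order $(B/n)^{(\sqrt{13}-3)/2}$ |
| Randomized, $n$ known | $1\le B\le n$ | $\Theta(1/\log(2n/B))$, on average |

*Figure 1: The value of a buffer of size $B$ on worst-case streams of $n$ independently judged documents with known probabilities.*

Section 2 defines the problem, and Section 3 gives the estimates we use. Sections 4 to 7 take up the four lines of Figure 1 in turn. Section 8 considers other ways of combining recall and precision. The theorems are proved in the appendices.

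## 2 Measuring the Value of a Buffer

A *stream* is a sequence $p_1,\dots,p_n$ of numbers in $[0,1]$, not all zero. As in [1], the judgment on document $i$ is a Bernoulli variable $Z_i$ with parameter $p_i$, and the judgments are independent. Let $R=\sum_i Z_i$. Fix $0<\beta<\infty$ and put $b=\beta^2$. Assigning a nonempty set $S$ of documents to the class earns

$$F_\beta(S)=\frac{(1+b)\sum_{i\in S}Z_i}{|S|+bR}.$$

We give the empty set a score of 0.¹

A *system with buffer $B$* sees the probabilities one at a time and never sees the judgments. After each arrival it may irrevocably accept or reject any undecided documents, and it must leave at most $B$ undecided. When the stream ends it decides the rest. Only the number of undecided documents is limited, so the system may keep any statistics it likes.

If $S$ is the set finally accepted, the system's *ratio* on the stream is

$$\frac{\mathrm E[F_\beta(S)]}{\max_{S'}\mathrm E[F_\beta(S')]}.$$

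The denominator is what could be achieved by classifying the whole stream as one batch, for which efficient algorithms are known [6, 7]. Let $\rho(n,B)$ be the supremum of the ratios that a deterministic system, told $n$ in advance, can guarantee on all streams of length $n$. Constants in asymptotic notation may depend on $\beta$, and $(t)_+$ means $\max(t,0)$.

¹ Lewis allows a score $C_F\in[0,1]$ when $S$ is empty and $R=0$. If $r=\sum_i p_i\ge\ln n\ge 1$, the empty set then earns at most $e^{-r}\le r/n$ in expectation, and the full set earns at least $r/n$. On such streams our systems therefore meet their guarantees for every $C_F$.

## 3 Estimating Expected Effectiveness

Our results concern the exact expected F-measure, even when it is very small. We therefore need estimates with small relative error.

Call $x_i=bp_i$ the *weight* of document $i$, and define

$$x(S)=\sum_{i\in S}x_i,\qquad u=\sum_{i=1}^n x_i-\max_i x_i,\qquad \Phi(S)=\frac{b}{1+b}\,\mathrm E[F_\beta(S)].$$

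Ratios can be computed from $\Phi$, whose maximum we denote by $\Phi^*$. An elementary inverse moment calculation (Appendix A) shows that for nonempty $S$,

$$\frac{x(S)}{|S|+u+2b}\ \le\ \Phi(S)\ \le\ G(S):=\frac{x(S)}{|S|+u}. \tag{1}$$

Let $\theta$ be the maximum of $G$, so that $0<\Phi^*\le\theta\le\max_i x_i$, and let $S^*=\{i:x_i\ge\theta\}$. Every $S$ satisfies $x(S)-\theta|S|\le\theta u$, with equality at a maximizer of $G$. The left side is largest at $S^*$. Hence

$$\sum_{i=1}^n (x_i-\theta)_+=\theta u,\qquad G(S^*)=\theta,\qquad u\le n\theta+\theta u. \tag{2}$$

This is Dinkelbach's treatment of ratios [8]. Its use for thresholding the F-measure is well known [9].

We also use the Probability Ranking Principle [1]. For $i\ne j$ and any function $\varphi$,

$$\mathrm E[(Z_j-Z_i)\varphi(R)]=(p_j-p_i)\,\mathrm E[\varphi(1+R-Z_i-Z_j)]. \tag{3}$$

So exchanging an accepted document for a heavier one never lowers $\Phi$.

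Unless we say otherwise, our systems finish by accepting whichever subset of the buffer maximizes the final expected F-measure. By Equation 3, only $B+1$ subsets need be compared.

## 4 Small Buffers

The obvious use of a buffer is to save the $B$ most probable documents and reject the others. If all documents are certain class members, this gives a ratio of only $O(B/n)$. Much more is possible.

**Theorem 1 (The Fourth-Root Law):** *Suppose $B/n\to0$ and $B/n^{1/5}\to\infty$. Then*

$$\rho(n,B)=(1+o(1))\left(\frac{27B}{n}\right)^{1/4}.$$

*The lower bound on $\rho$ requires only that $B/n\to0$ and $B\to\infty$.*

In words, securing a small fraction $c$ of optimal effectiveness on long streams takes a buffer holding about $c^4/27$ of the documents. The constant is the same for every $\beta$.

To see the difficulty, let $c=(27B/n)^{1/4}$ and suppose the stream opens with $6B/c$ documents of weight $c^2/6$. If a few certain class members follow, the opening documents should be rejected, since they ruin precision. If a long run of far less probable documents follows, the opening documents are the best available and should all be accepted. Whether the system accepts more than $B$ of them or not, one of these continuations holds its ratio to about $c$.

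The following system shows that no stream is asymptotically worse. Put

$$\varepsilon=\sqrt c+1/\sqrt B,\qquad M=\lceil 2c^3n\rceil .$$

1. Keep the $B$ heaviest documents seen so far. When the buffer overflows, *release* a lightest document.
2. Accept a released document if its weight is at least $c$. Reject it if its weight is 0.
3. Otherwise round its weight down to an integer power $y$ of $1+\varepsilon$, called its *level*. Each level has an account, initially empty. The first $M$ documents that reach this step at level $y$ each deposit $y/c$. Later ones deposit $y/2$.
4. If the account now holds at least 1, accept the document and withdraw 1. Otherwise reject it.

No document deposits more than its weight divided by $c$, which protects precision. The high initial rate collects a sample of each level in case nothing better arrives. The low later rate draws on long runs of improbable documents without letting them swamp that sample. Appendix B shows that the buffer and the two rates contribute three terms whose sum is always large enough.

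## 5 Large Buffers

At the other extreme, we can ask how many decisions may be made early if effectiveness is to stay nearly optimal.

**Theorem 2:** *Let $B=(1-\eta)n$, where $\eta\to0$ and $\eta\ge n^{-1/4}$. Then*

$$1-\rho(n,B)=\left(\frac{2}{\sqrt{27}}+o(1)\right)\beta\,\eta^{3/2}.$$

The system used here decides one document at each time $t>B$. Let $V$ be the largest weight among the $B+1$ undecided documents, and let $u_t$ be the value of $u$ for the first $t$ documents. If

$$\sum_{i\le t}(x_i-V)_+ + b\,(n-t+\sqrt n)\ \le\ V u_t, \tag{4}$$

the system accepts an undecided document of weight $V$. Otherwise it rejects a lightest undecided document. The test ensures that an accepted document belongs to $S^*$ however the stream continues. Appendix C gives the proof.

Since $\rho$ is nondecreasing in $B$, Theorems 1 and 2 determine the whole tradeoff up to constant factors. For each $0<\delta<1$ and all sufficiently large $n$,

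$$\rho(n,\lfloor\delta n\rfloor)=\Theta(\delta^{1/4}),\qquad 1-\rho(n,\lfloor\delta n\rfloor)=\Theta\big((1-\delta)^{3/2}\big),$$

with constants independent of $\delta$. In particular, a deterministic system can guarantee a ratio tending to 1 only by buffering a fraction of the stream tending to 1.

## 6 Intervals of Unknown Length

Lewis also noted that it may be unclear over what period a user wants effectiveness optimized. Suppose, then, that the system is not told $n$. It learns that the stream has ended only after dealing with the last arrival. This changes the exponent.

**Theorem 3:** *Let $\gamma=(\sqrt{13}-3)/2=0.3027\ldots$ There are positive constants $C_1$ and $C_2$, depending only on $\beta$, for which the following hold.*

*(a) For every $B\ge1$, some deterministic system with buffer $B$, not told $n$, has ratio at least $C_1(B/n)^\gamma$ on every stream of every length $n\ge B$.*

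*(b) For all integers $B\ge T\ge2$, every deterministic system with buffer $B$ that is not told $n$ has ratio at most $C_2(B/n)^\gamma$ on some stream of length $n\ge TB$.*

*Thus $\gamma$ is the smallest exponent for which (a) holds.*

The two continuations of Section 4 can now have very different lengths. The one that punishes acceptance is short, and on a short stream the guarantee is more demanding. Balancing the two gives $\gamma(3+\gamma)=1$.

The system for part (a) again keeps the $B$ heaviest documents. It accepts released documents of weight at least $1/2$ and rejects those of weight 0. The others are grouped into levels $[y,2y)$ for $y=1/4,1/8,\dots$ Define

$$\alpha=\frac1{2+\gamma},\qquad g(y,N)=N^{1-\alpha}(By)^\alpha .$$

Of the first $N$ documents released at level $y$, the system accepts exactly

$$\big\lfloor\, yN+(g(y,N)-B)_+\big\rfloor. \tag{5}$$

Appendix D shows that this schedule can be followed and proves the theorem.

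## 7 Randomized Systems

A system can also respond to the dilemma of Section 4 by tossing a coin. We assume the stream is fixed in advance, and average the ratio over the tosses.

**Theorem 4:** *For all $1\le B\le n$, the best average ratio that a randomized system with buffer $B$, told $n$, can guarantee on all streams of length $n$ is $\Theta(1/\log(2n/B))$.*

The system either saves the $B$ heaviest documents or uses a threshold drawn from a geometric grid. The second device is standard in online search [10]. The buffer cuts the grid off at about $B/n$, and Appendix E shows that no use of the buffer does better by more than a constant factor.

A small average ratio $c$ thus requires a buffer fraction of only $e^{-\Theta(1/c)}$, against $c^4/27$ for a deterministic system. The price is reliability. The limit in Theorem 1 still applies to a randomized system that must reach its ratio with probability greater than $1/2$ (Appendix B.2).

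## 8 Other Effectiveness Measures

The F-measure is the case $q=-1$ of the weighted power mean

$$\big(\omega\cdot\text{recall}^q+(1-\omega)\cdot\text{precision}^q\big)^{1/q},\qquad 0<\omega<1 .$$

We take the mean to be 0 when no class member is accepted. The value of a buffer depends on the sign of $q$.

If $q<0$, the mean is within constant factors of the smaller of recall and precision, and hence of $F_1$. So Theorems 1, 3 and 4 hold for it up to constant factors depending on $q$ and $\omega$. They likewise hold for the Jaccard coefficient, which lies between $F_1/2$ and $F_1$.

If $q>0$, accepting everything earns at least $\omega^{1/q}$ whenever $R>0$. A constant ratio therefore needs no buffer.

The case $q=0$ is the geometric mean $\text{recall}^{\omega}\,\text{precision}^{1-\omega}$. Here, for fixed $0<\delta<1$, the best deterministic ratio with $B=\lfloor\delta n\rfloor$ tends to exactly $\delta^\omega$. By Equation 3, the optimal set consists of the $k$ heaviest documents for some $k$, and $\mathrm E[Z_i/R^\omega]$ is ordered as $p_i$ is (reading $0/0$ as 0). Saving the $B$ heaviest documents thus gives a ratio of at least $\min(1,B/k)^\omega$.

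For the converse, put $p=n^{-1/2}$ and $h=\lceil pn\rceil$, and open with $n-h$ documents of probability $p$. If at most $\sqrt p\,n$ are accepted by then, finish with zeros. The expected score of $k$ opening documents is proportional to $k^\omega$, so the ratio is at most $\delta^\omega+o(1)$. Otherwise finish with $h$ certain class members. These alone earn at least $1/2$ by Jensen's inequality, while the system's expected precision, and hence its expected score, tends to 0.

## 9 Discussion

How a buffer is used matters a great deal. One natural use is to classify consecutive batches of $B$ documents optimally. But the optimal decision on a batch of equal positive probabilities is to accept all of it, however small the probabilities are (compare [9]). If such batches are followed by a single certain class member, the ratio is $O(1/n)$ whenever $B\le n/2$.

Our results also show how much rests on the usual stochastic assumptions. With documents drawn from a fixed distribution, regret vanishes with no buffer at all [5]. Goyal and colleagues [11] obtain a constant ratio for a related fractional objective when the distribution of each item is known. Delay and batching have likewise been studied for resource allocation with random arrivals [12, 13]. Without such assumptions, a deterministic system's buffer must grow linearly with the stream to secure any constant ratio.

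Two limitations should be kept in mind. We assume accurate probabilities and independent judgments. We also measure relative effectiveness, and some of the streams that force our bounds have a small optimal F-measure. A user who cares only about absolute differences would see a different tradeoff.

## 10 Future Work

We have found sharp constants at both ends of the deterministic curve, but only the order of magnitude in between. The best constants in Theorems 3 and 4 are also open, and we have not determined $\rho(n,B)$ for $B=O(n^{1/5})$. It would also be useful to know how one buffer should be shared among many categories.

## 11 Conclusion

On worst-case streams of known length, the fraction of the optimal F-measure that a deterministic classifier can guarantee grows as the fourth root of the fraction of documents it may leave undecided. A simple system attains the optimal constant as that fraction becomes small. Not knowing the evaluation interval makes the exponent worse, and settling for good average behavior makes the dependence logarithmic. Both matters should be decided before a buffer size is chosen.

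## A Bounds Used in the Proofs

We first prove Equation 1. Let $k=|S|\ge1$, $R_i=R-Z_i$, and $e_i=\mathrm E[1/(k+b+bR_i)]$. Conditioning on $Z_i=1$ gives $\Phi(S)=\sum_{i\in S}x_ie_i$.

Since $b\,\mathrm E[R_i]\le u+b$, Jensen's inequality gives $e_i\ge1/(k+u+2b)$. In the other direction,

$$1=\mathrm E\Big[\frac{k}{k+bR_i}\Big]+\sum_{j\ne i}x_j\,\mathrm E\Big[\frac1{k+b+b(R_i-Z_j)}\Big]\ \ge\ \Big(k+\sum_{j\neq i}x_j\Big)e_i\ \ge\ (k+u)e_i .$$

This proves Equation 1.

Next we record some facts about the systems of Sections 4 and 6. Both keep the $B\ge1$ heaviest documents, and accept every released document whose weight reaches a cutoff ($c$ or $1/2$). A heaviest document stays in the buffer, so the released documents have total weight at most $u$. We use the following notation.

- $A$ is the set of released documents that are accepted.
- $L$ is the set of released documents with positive weight below the cutoff, and $w=x(L)$.
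- $H$ is the final buffer together with the released documents that reach the cutoff, and $m=x(H)$.

The system does at least as well as any set consisting of $A$ and part of the buffer. If no member of $S^*$ is rejected on release, one such set is $A\cup S^*$.

Otherwise $L$ contains a member of $S^*$, so the largest weight $V$ in $L$ satisfies $\theta\le V<\text{cutoff}$. The buffer is then full, and every member of $H$ has weight at least $V$. Together with Equation 2, this gives

$$m\ge BV\ge B\theta,\qquad m\ge\theta|H|,\qquad w\le u\le m+w,\qquad \sum_{i\in L}(x_i-\theta)_+\ge\theta w-m. \tag{6}$$

## B Proof of Theorem 1

Recall that $c^4n=27B$. We have $c\to0$ and $\varepsilon\to0$, with $c\le\varepsilon^2$ and $1/B\le\varepsilon^2$.

### B.1 The Guarantee

Since $\Phi^*\le\theta$, it suffices to find an available set $S$ with $\Phi(S)\ge(1-O(\varepsilon))c\theta$.

Each deposit is less than 1, so the number accepted at a level is the integer part of its total deposits. A deposit is at most $x_i/c$, and a document accepted in Step 2 has $1\le x_i/c$. Hence $|A|\le u/c$. If no member of $S^*$ is rejected on release, then once $2b\le1/c$,

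$$\Phi(A\cup S^*)\ge\frac{x(S^*)}{|S^*|+u+u/c+2b}\ge\frac{\theta}{1+1/c}=\frac{c\theta}{1+c},$$

as required.

Otherwise Equation 6 holds and $\theta<c$. Take $S=A\cup H$ and let $0\le\lambda\le c\theta$. By Equation 1, $\Phi(S)\ge\lambda$ provided that

$$\Gamma:=\sum_{i\in S}(x_i-\lambda)-\lambda(u+2b)\ \ge\ 0 .$$

Equation 6 gives

$$\sum_{i\in H}(x_i-\lambda)-\lambda(u+2b)\ \ge\ (1-O(\varepsilon))m-\lambda w. \tag{7}$$

For $i\in L$, let $y_i$ be its level and $f_i$ its deposit. Call $i$ *early* if it is among the first $M$ at its level. Each account retains less than 1, and the levels not exceeding $V$ sum to at most $2V/\varepsilon\le2\varepsilon m$. Therefore

$$\sum_{i\in A\cap L}(x_i-\lambda)\ \ge\ \sum_{i\in L}f_i(y_i-\lambda)-2\varepsilon m, \tag{8}$$

where

$$\sum_{i\in L}f_i(y_i-\lambda)=\frac12\sum_{i\in L}y_i(y_i-\lambda)+\Big(\frac1c-\frac12\Big)\sum_{i\text{ early}}y_i(y_i-\lambda). \tag{9}$$

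By the Cauchy–Schwarz inequality, the first term on the right of Equation 9 is at least $(1-O(\varepsilon))w^2/(2n)-\lambda w/2$.

In the second term only levels below $\lambda$ contribute negatively. These levels sum to at most $2\lambda/\varepsilon$, and $Mc\le55B$. So their contribution has absolute value at most

$$\frac{M\lambda}{c}\cdot\frac{2\lambda}{\varepsilon}\le\frac{110B\theta^2}{\varepsilon}\le\frac{110\,cm}{\varepsilon}\le110\,\varepsilon m .$$

Levels above $\theta/(1+\varepsilon)$ have $y-\lambda\ge(1-2c)y$. They contribute at least $(1-O(\varepsilon))Q$, where

$$Q=\frac1c\sum_{\substack{i\text{ early}\\ y_i>\theta/(1+\varepsilon)}}y_i^2 .$$

Combining Equations 7 to 9,

$$\Gamma\ \ge\ (1-O(\varepsilon))\Big(m+\frac{w^2}{2n}+Q\Big)-\frac32\lambda w .$$

We can thus take $\lambda=(1-O(\varepsilon))c\theta$, once we show that

$$m+\frac{w^2}{2n}+Q\ \ge\ (1-O(\varepsilon))\,\frac32\,c\theta w. \tag{10}$$

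There are three cases.

*Case 1: $m\ge2c\theta w$.* Equation 10 is immediate.

*Case 2: some member of $L\cap S^*$ is not early.* Its level exceeds $\theta/(1+\varepsilon)$ and has $M$ early documents, so $Q\ge2c^2n\theta^2/(1+\varepsilon)^2$. By the inequality of arithmetic and geometric means, $w^2/(2n)+Q\ge2c\theta w/(1+\varepsilon)$.

*Case 3: $m<2c\theta w$ and all members of $L\cap S^*$ are early.* For $x\ge0$,

$$x^3-\tfrac{27}{4}\theta^2(x-\theta)=(x-\tfrac32\theta)^2(x+3\theta)\ge0 .$$

Using this and Equation 6,

$$(1+\varepsilon)^2mQ\ \ge\ \frac Bc\sum_{i\in L\cap S^*}x_i^3\ \ge\ \frac{27B}{4c}\,\theta^2(\theta w-m)\ \ge\ (1-2c)\,\frac{c^3n\,\theta^3w}{4}.$$

The product of the three terms on the left of Equation 10 is therefore at least $(1-O(\varepsilon))(c\theta w/2)^3$. Their sum is at least three times the cube root of their product, which proves Equation 10.

### B.2 No System Does Better

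The assumption $B/n^{1/5}\to\infty$ means that $Bc\to\infty$. Open the stream with $N=\lceil6B/c\rceil=o(n)$ documents of weight $v=c^2/6$, so that $Nv\sim Bc$. Let $K$ be the number accepted before the next document arrives.

If $K>B$, continue with $h=\lceil Bc^{3/2}\rceil$ documents of probability 1, and then zeros. Since $h=o(Bc)$, we have $u\sim Bc$. Accepting just these $h$ documents shows that $\Phi^*\ge(1-o(1))hb/(Bc)$. The system's set has more than $B$ members, so $\Phi(S)\le hb/B+v$. The ratio is at most

$$(1+o(1))\Big(c+\frac{vBc}{hb}\Big)=(1+o(1))c .$$

If $K\le B$, continue with $n-N$ documents of weight $z=c^3/9$. Now $u\sim3B/c$. Accepting the opening documents shows that $\Phi^*\ge(1-o(1))c^2/9$. The system's set contains at most $2B$ opening documents, so

$$\Phi(S)\le\frac{2Bv+z|S|}{u+|S|}\le\max\Big(\frac{2Bv}{u},\,z\Big)=(1+o(1))\frac{c^3}{9}.$$

The ratio is again at most $(1+o(1))c$. ∎

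For a randomized system, one of the events $K>B$ and $K\le B$ has probability at least $1/2$. On the corresponding stream the same bound holds with at least that probability.

## C Proof of Theorem 2

Write $d=n-B=\eta n$. The assumptions give $\sqrt n=o(d)$ and $n^{-1/2}\le\eta^2$, and we may assume $d\le B$.

### C.1 The Guarantee

Suppose first that $u<\sqrt n$. Since $V\le b$ and $u_t\le u$, Equation 4 never holds, and the system ends with the $B$ heaviest documents in its buffer. By Equation 3, an optimal set consists of the $k$ heaviest documents for some $k$. If $k\le B$, the ratio is 1. If $k>B$, then $\Phi^*$ is at most the average weight in the buffer. Accepting the whole buffer then gives a ratio of at least $B/(B+u+2b)=1-O(\eta^2)$.

Now suppose $u\ge\sqrt n$, so that $\Phi\ge(1-O(\eta^2))G$ on all nonempty sets. Whenever Equation 4 holds, we have $\sum_{i\le n}(x_i-V)_+<Vu$. By Equation 2 this forces $V\ge\theta$. So every document accepted by the test lies in $S^*$.

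Let $W$ be the set of members of $S^*$ rejected when the test failed. The set $S=S^*\setminus W$ is available to the system, and we are done if $W$ is empty.

Otherwise let $z\ge\theta$ be the largest weight in $W$. Let $t=n-s$ be the last time a member of $W$ is rejected, so that $|W|\le d-s$. When the document of weight $z$ was rejected, all $B+1$ undecided documents had weight at least $z$. Only $d$ documents are decided by the test. So $|S|\ge n-2d$, and at time $t$ we have $V\ge z$ and $u_t\ge Bz$.

Put $Y=\sum_{i\le t}(x_i-V)_+$, with $V$ taken at time $t$. The failure of the test at that time gives

$$Y+b(s+\sqrt n)>Bz^2\ge B\theta^2. \tag{11}$$

Only decided documents contribute to $Y$, so $Y\le bd$. Hence $\theta=O(\sqrt\eta)$.

Since $\theta\le z\le V$, each document satisfies $(x_i-\theta)_+\ge(x_i-V)_+$, with an excess of at least $z-\theta$ if $x_i\ge z$. Equation 2 then gives

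$$B(z-\theta)+Y\ \le\ \theta u\ \le\ \frac{n\theta^2}{1-\theta}.$$

We bound $Y$ below first by 0 and then by Equation 11:

$$B(z-\theta)\le(1+o(1))n\theta^2,$$

$$B(z-\theta)\le\theta^2\Big(\frac n{1-\theta}-B\Big)+b(s+\sqrt n)=bs+o(d).$$

Multiplying these and taking square roots gives $(z-\theta)/\theta\le\beta\sqrt{s/n}+o(\sqrt\eta)$. By Equation 2 again,

$$1-\frac{G(S)}\theta=\frac{\sum_{i\in W}(x_i-\theta)}{\theta(|S|+u)}\le\beta\,\frac{d-s}{n}\sqrt{\frac sn}+o(\eta^{3/2}).$$

The main term is largest at $s=d/3$, where it equals $(2/\sqrt{27})\beta\eta^{3/2}$.

### C.2 No System Does Better

Put $s=\lfloor d/3\rfloor$ and $\xi=\eta^{1/4}$. Open with $N=n-s$ documents of weight $v=(1-\xi)\beta\sqrt{s/n}$. At least $e=d-s$ of them are decided before the next document arrives.

If at most $\xi e$ have been accepted, finish with zeros. Then $u=(N-1)v$, and the system's set contains at most $k_0=N-(1-\xi)e$ opening documents. Comparing with the set of all opening documents, the ratio is at most

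$$\frac{k_0}{k_0+u}\cdot\frac{N+u+2b}{N}=1-\frac{u(N-k_0)}{N(k_0+u)}+O(1/n)=1-(1+o(1))\frac{ve}{n}.$$

Here $ve/n\sim(2/\sqrt{27})\beta\eta^{3/2}$.

If more than $\xi e$ have been accepted, finish with $s$ documents of probability 1. Then $s+u=(1+O(\xi^2))nv$, and

$$\theta\ge\frac{sb}{s+u}\ge(1+\xi)v .$$

If the system's set $S$ contains $k>\xi e$ opening documents, Equation 2 gives

$$1-\frac{G(S)}{\theta}\ \ge\ \frac{k}{k+s+u}\cdot\frac{\theta-v}{\theta}=\Omega(\xi^3)\cdot\Omega(\xi)=\Omega(\eta).$$

Also $\Phi^*\ge\Phi(S^*)\ge(1-2b/u)\theta=(1-o(\eta))\theta$. So the ratio is $1-\Omega(\eta)$, which is smaller still. ∎

## D Proof of Theorem 3

The definitions give

$$1/\gamma=3+\gamma,\qquad 1/\alpha=2+\gamma,\qquad 1-2\alpha=\alpha\gamma>0 .$$

### D.1 The Guarantee

The expression inside the floor in Equation 5 is 0 at $N=0$ and is nondecreasing in $N$. Since $g(y,N)>B$ forces $N>B$, its slope is at most $y+y^\alpha<1$. So the schedule never calls for more than one acceptance per release. It also makes no use of $n$.

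In this appendix put $c=(B/n)^\gamma\le1$. Let $N_y$ be the final number of releases at level $y$, and let $g_y=g(y,N_y)$. Then $w/2\le\sum_y yN_y\le w$. Also $|A|\le2u+D$, where $D=\sum_y(g_y-B)_+$. We claim that

$$D\le u/c\qquad\text{and}\qquad D=O(u+B/c). \tag{12}$$

If $g_y>B$, then

$$g_y\le B(g_y/B)^{1/\alpha}=yN_y(N_y/B)^\gamma\le yN_y/c,$$

which gives the first bound. For the second, put $z=u+B/c$. From $N_y\le n$ and $yN_y\le z$ we get

$$g_y\le B^\alpha\min\big(n^{1-\alpha}y^\alpha,\ z^{1-\alpha}y^{2\alpha-1}\big).$$

The two expressions agree at $y=z/n$, and their minimum decreases geometrically on both sides. So $D=O(B^\alpha n^{1-2\alpha}z^\alpha)$. Finally,

$$B^\alpha n^{1-2\alpha}=B^{1-\alpha}c^{-\alpha}\le(B/c)^{1-\alpha}\le z^{1-\alpha},$$

which proves Equation 12.

If no member of $S^*$ is rejected on release, then

$$\Phi(A\cup S^*)\ge\frac{x(S^*)}{|S^*|+3u+u/c+2b}=\Omega(c\theta).$$

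Otherwise Equation 6 holds, $\theta<1/2$, and we take $S=A\cup H$. By Equation 12, $|S|+u+2b=O(u+B/c)$. By Equation 6, $c\theta(u+B/c)\le2m+c\theta w$. So to obtain $\Phi(S)=\Omega(c\theta)$ it suffices to show that $x(S)=\Omega(m+c\theta w)$.

Certainly $x(S)\ge m$. Since $\sum_{y\le V}y(B+1)\le4BV\le4m$, Equation 5 also gives

$$x(S)\ge\sum_y y^2N_y+\sum_y yg_y-3m .$$

Hence

$$5x(S)\ \ge\ m+\sum_y y^2N_y+\sum_y yg_y .$$

We show that the right side is at least $c\theta w/4$.

If $w\ge c\theta n$, the Cauchy–Schwarz inequality gives $\sum_y y^2N_y\ge w^2/(4n)\ge c\theta w/4$.

Suppose then that $w<c\theta n$. For $y\ge\theta/2$ and $0<N\le c\theta n$,

$$g(y,N)/N\ge\big(B/(2cn)\big)^\alpha\ge c/2,$$

because $B/(cn)=c^{1/\alpha}$. As $g$ increases with $N$, it follows that $g_y\ge(c/2)\min(N_y,c\theta n)$ for all $y\ge\theta/2$. If one of these levels has $N_y\ge c\theta n$, then $yg_y\ge c\theta w/4$. If none does, Equation 6 gives

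$$\sum_y yg_y\ \ge\ \frac c2\sum_{y\ge\theta/2}yN_y\ \ge\ \frac c4\sum_{i\in L}(x_i-\theta)_+\ \ge\ \frac c4(\theta w-m).$$

Adding $m$ completes the proof of part (a).

### D.2 No System Does Better

Open with $N=TB$ documents of probability $p=T^{-1-\gamma}$. Note that $Np=BT^{-\gamma}\ge1$.

If more than $B$ have been accepted at that point, add $h=\lceil Np\rceil$ documents of probability 1 and stop. Then $n\le2TB$ and $u\le2bh$, so $\Phi^*=\Omega(1)$. The system earns

$$\Phi(S)\le bp+hb/B=O(T^{-\gamma})=O\big((B/n)^\gamma\big).$$

Otherwise add $\lceil NT/p\rceil$ documents of probability $p/T$ and stop. Then $n=\Theta(BT^{3+\gamma})$ and $u=\Theta(N)$, so the opening documents show that $\Phi^*=\Omega(p)$. The system's set contains at most $2B$ of them. As in Appendix B.2,

$$\Phi(S)\le\max(2Bbp/u,\ bp/T)=O(p/T).$$

The ratio is $O(1/T)$. This is $O((B/n)^\gamma)$ because $\gamma(3+\gamma)=1$. ∎

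## E Proof of Theorem 4

### E.1 The Guarantee

With probability $1/2$ the system saves the $B$ heaviest documents, rejects the others, and finishes optimally. With probability $1/2$ it accepts exactly the documents of weight at least $\tau$. Here $\tau$ is uniform on the list $b,b/2,b/4,\dots$, which stops at the first term not exceeding $B/(2n)$. The list has $O(\log(2n/B))$ terms.

By Equation 1, $\Phi\ge G/(1+2b)$. It is therefore enough to reach $G\ge\theta/2$ with probability $\Omega(1/\log(2n/B))$.

If $\theta\ge B/(2n)$, some $\tau$ on the list lies in $(\theta/2,\theta]$. The set $S$ it selects is nonempty and has

$$x(S)-\tau|S|=\sum_i(x_i-\tau)_+\ge\theta u\ge\tau u,$$

so $G(S)\ge\tau$.

If $\theta<B/(2n)$, Equation 2 gives $u\le B$. The $B$ heaviest documents either include $S^*$ or all have weight at least $\theta$. In the second case they have $G\ge B\theta/(B+u)\ge\theta/2$.

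### E.2 No System Does Better

Let $J=\lfloor\log_{64}(n/B)\rfloor$. The claim is trivial if $J=0$. For $1\le j\le J$, let batch $j$ consist of $N_j=4^{2J-j}B$ documents of probability $\pi_j=2^{j-2J}$. The batches have total length at most $n/2$, and total probability at most $4^JB\le N_j$.

Stream $j$ consists of batches 1 to $j$, padded to length $n$ with documents of equal probability summing to $N_j$. Each padding document has probability at most $2N_j/n\le2\cdot8^{-j}\pi_j$. On this stream $bN_j\le u\le2bN_j$, so batch $j$ alone shows that $\Phi^*=\Omega(\pi_j)$.

Fix a deterministic system. Let $\Delta_i$ be the number of documents it accepts while batch $i$ is arriving. This number is the same on all streams $j\ge i$. These documents have probability at most $\pi_i$, and $\Delta_i\le N_i+B\le2N_i$. Put $K_j=\Delta_1+\dots+\Delta_j$.

On stream $j$, the final set consists of these $K_j$ documents, at most $B$ further batch documents, and padding. By Equation 1 its ratio is $O(t_j+B/N_j+8^{-j})$, where

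$$t_j=\frac{\sum_{i\le j}2^{i-j}\Delta_i}{K_j+N_j}.$$

Let $\ell$ be the first index with $K_\ell\ge N_\ell$, or $J+1$ if there is none. For $j<\ell$,

$$t_j\le K_{\ell-1}/N_j\le4^{j-\ell+1}.$$

For $j\ge\ell$, separating the terms with $i\le\ell$ from the rest gives

$$t_j\le2^{\ell-j}+\sum_{\ell<i\le j}2^{i-j}\,\frac{2N_i}{N_\ell}\le3\cdot2^{\ell-j}.$$

So the ratios of any deterministic system on the $J$ streams sum to $O(1)$. Averaging over coin tosses, as in Yao's method [14], the same holds for the average ratios of a randomized system. On one of the streams its average ratio is therefore $O(1/J)$. ∎
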